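# On the oracle complexity of dual ascent for the generalized set partitioning problem with convexity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation behind the dual ascent heuristic of Pan et al. (2019) selects cheapest columns through each of the $m$ rows, whereas classical pricing selects one column per convexity constraint. We bound the number of evaluations (calls) needed to obtain a good lower bound, when the columns are seen only through these selections and the multipliers may be updated in any way.

With two rows per column, an error of a small constant times $m$ requires $\Omega(m)$ calls for every deterministic rule, and for every randomized rule that uses only values, subgradients and pricing. A randomized rule that reads the selected columns can be exponentially faster. With at most $d$ rows per column, $p$ convexity constraints, total demand $B$, and under and over coverage costs at most 1, it reaches error $\varepsilon(B+p)$ in $(2d\log(m+p)/\varepsilon)^{O(d^2)}$ calls. Long columns exclude such a speed-up: every rule needs $\Omega(\min\{d,m/d\})$ calls for error $m/2$, and, if $d$ is unrestricted, $\Omega(m/\log m)$ calls for error below 1.

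*Keywords:* dual ascent, Lagrangian relaxation, column generation, oracle complexity, generalized set partitioning

## 1. Introduction

Many column generation methods have a master problem of the following form. We are given a set $M$ of $m$ rows with positive integer demands $b_i$, and a set $K$ of $p$ blocks. Block $k$ has a nonempty set $N_k$ of columns, and column $j$ covers a set $R_j\subseteq M$ at cost $c_j$. Under and over coverage of row $i$ have nonnegative unit costs $\underline c_i$ and $\overline c_i$. The linear relaxation of the generalized set partitioning problem with convexity constraints is

$$
\begin{aligned}
z^*=\min\quad&\sum_j c_jx_j+\sum_{i\in M}(\underline c_iz_i+\overline c_it_i)\\
\text{s.t.}\quad&\sum_{j:\,i\in R_j}x_j+z_i-t_i=b_i&&\forall i\in M\\
&\sum_{j\in N_k}x_j=1&&\forall k\in K\\
&x,z,t\ge0.
\end{aligned}
$$

Pan et al. (2019) compute lower bounds on $z^*$ from a relaxation with one subproblem per row and one per block. They prove that it dominates the ordinary Lagrangian relaxation of the master at every multiplier vector. They optimize it by the subgradient method and report fewer iterations than classical methods. We ask how far the number of iterations can be reduced by a better rule for updating the multipliers.

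We work in an oracle model, defined in Section 3, in which one call returns the cheapest columns through every row and every block. Let $d$ bound the sizes $|R_j|$, and let $B=\sum_ib_i$. We prove the following results.

1. For $d=2$, error below $m/4$ requires $\Omega(m)$ calls if the rule is deterministic. The same holds for randomized rules that see only values, subgradients and pricing columns (Theorem 2).
2. If the under and over coverage costs are at most 1, a randomized rule reaches error $\varepsilon(B+p)$ in $(2d\log(m+p)/\varepsilon)^{O(d^2)}$ calls (Theorem 1). This is polylogarithmic for fixed $d$ and $\varepsilon$.
3. For $m=pd$, every rule needs $\Omega(\min\{d,m/d\})$ calls to reach error $m/2$. This is $\Omega(\sqrt m)$ when $d=\sqrt m$ (Theorem 3).
4. If $d$ is unrestricted, every rule needs $\Omega(m/\log m)$ calls to reach error below 1, even with two blocks and zero column costs (Theorem 4).

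The lower bounds already hold with unit demands, unit under and over coverage costs, and $pd\le2m$. Within this class, the classical Lagrangian relaxation matches result 1 up to a constant, result 3 up to a constant when $d\ge\sqrt m$, and result 4 up to a factor $O(\log^2m)$.

Thus the row subproblems are exponentially more powerful than pricing on short columns, but no deterministic or subgradient-based update can use this power in the worst case. Theorem 1 counts calls, and its exponent is too large for it to be a practical method.

Section 2 reviews related work and Section 3 defines the model. Section 4 presents the randomized procedure. Sections 5 and 6 prove the lower bounds for short and long columns, and Section 7 concludes.

## 2. Literature review

*Dual ascent.* Sharing the cost of a column among its rows is the basis of the procedures of Boschetti et al. (2008) and Baldacci et al. (2008). Pan et al. (2019) extend it to general demands with under and over coverage. We know of no earlier bounds on the number of evaluations of this relaxation under arbitrary update rules.

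*Lower bounds.* Klein & Young (2015) bound the number of iterations of Dantzig-Wolfe-type algorithms for packing and covering. Their oracle returns one point per iteration, and their algorithms must produce a primal solution. Here a call may return $m$ or more different columns, and only a dual solution is required. Theorem 2(a) uses the resisting oracle method of Nemirovski & Yudin (1983). Theorem 3 hides random pieces behind increasing offsets, an idea found in Karp et al. (1988) and Nemirovski (1994). The latter obtains roughly $m^{1/3}$ rounds of parallel queries for general convex functions on a box.

*Demand queries.* Dobzinski et al. (2014) and Mehra et al. (2026) study bipartite matching with few rounds of interaction. In those models, bidders can randomize independently or be asked different questions. In a dual ascent iteration, all rows face the same multipliers and may all select the same partner.

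*Counting and smoothing.* Dell et al. (2022) approximately count the edges of a hypergraph of fixed rank with polylogarithmically many adaptive queries to a colourful decision oracle. Addanki et al. (2022) give a non-adaptive method for graphs. We need weighted counts for all rows at once, from common queries. Our estimator uses max-stable variables, as in Cohen (1997). It modifies the alternating expectation–maximum formula of Hazan & Jaakkola (2012) by replacing expectations with medians, so that few columns determine its value. These columns are found by random isolation, in the spirit of Valiant & Vazirani (1986). The outer loop uses standard tools: entropic smoothing (Nesterov, 2005) and steps small enough to keep the coverage multiplicatively stable (Luby & Nisan, 1993).

## 3. Problem description

We write $u(R)=\sum_{i\in R}u_i$, and $\log$ denotes the binary logarithm. For $u\in\mathbb R^m$ let

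$$
L(u)=\sum_{i\in M}b_iu_i+\sum_{k\in K}\min_{j\in N_k}\big(c_j-u(R_j)\big).
$$

By duality, $z^*$ is the supremum of $L$ over the box $U=\prod_i[-\overline c_i,\underline c_i]$. The *error* of $u\in U$ is $z^*-L(u)$.

Let $V=M\cup K$, $n=m+p$ and $D=d+1$, where $d\ge1$. For $j\in N_k$ put $E_j=R_j\cup\{k\}$. We keep only the cheapest of any columns with equal $E_j$, so there are at most $n^D$ columns. For $v\in V$ let $N^v=\{j:v\in E_j\}$. Given multipliers $\pi=(\lambda,\mu)\in\mathbb R^M\times\mathbb R^K$, the Lagrangian cost used by Pan et al. is

$$
c_j(\pi)=\frac{c_j-\pi(E_j)}{|E_j|}.
$$

**Definition 1.** A *call* at $\pi$ returns the following columns, each with its set $E_j$ and its cost $c_j$:

- for each row $i$, the $b_i$ columns of $N^i$ of least Lagrangian cost, or all of $N^i$ if there are fewer;
- for each block $k$, a column of $N_k$ of least Lagrangian cost;
- for each block $k$, a *pricing column*, which minimizes $c_j-\lambda(R_j)$ over $N_k$.

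The oracle may break ties arbitrarily. Columns of the first two kinds are called *selected*.

Put $b_k=1$ for $k\in K$, and let $x_j$ be the number of times $j$ is selected, divided by $|E_j|$. The selected columns give the subgradient and the value

$$
g_v(\pi)=b_v-\sum_{j\in N^v}x_j,\qquad z(\pi)=\sum_jc_jx_j+\pi^\top g(\pi).\tag{1}
$$

**Definition 2.** A *rule* knows $m,p,d,b,\underline c,\overline c$, makes calls at adaptively chosen points, and outputs $u\in U$. It may use randomness and unlimited computation with real numbers. A rule is *aggregate* if it receives only $z(\pi)$, $g(\pi)$ and the pricing columns.

A call determines an optimal solution of the relaxation of Pan et al., unless a row subproblem uses over coverage (their case C3). This never happens when over coverage is forbidden. The additional columns chosen in that case are not part of a call.

In all cases, a call determines the vector $u$ of their Theorem 1, and $L(u)$ is at least the value of their relaxation. Our lower bounds therefore apply to that value too, with one extra call. Work on columns already returned is free. In particular, column generation with one pricing column per block is an aggregate rule, however the restricted master is solved or stabilized.

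## 4. A randomized dual ascent procedure

The procedure maximizes a smooth approximation of $L$. Its gradient involves a sum over the columns through each row, while a call gives only the best such columns. We first show how to estimate all these sums together.

### 4.1. Estimating sums from cheapest columns

**Lemma 1.** *Let $\pi\in\mathbb R^V$, $\eta>0$ and $\delta,\beta\in(0,1/2]$. Put*

$$
w_j=e^{(\pi(E_j)-c_j)/\eta},\qquad Z_v=\sum_{j\in N^v}w_j,
$$

*and suppose that $Z_v\le n^D$ for all $v$. With $(D\log n/\delta)^{O(D^2)}\log(1/\beta)$ calls, one can compute numbers $X_v$ such that, with probability at least $1-\beta$, every $v\in V$ satisfies*

$$
X_v\le e^\delta Z_v,\qquad\text{and}\qquad X_v\ge e^{-\delta}Z_v\ \text{ if }Z_v\ge1/2.\tag{2}
$$

*Proof.* We describe a trial whose calls do not depend on $v$, and which gives (2) for each fixed $v$ with probability at least $4/5$. Taking the median of $O(\log(n/\beta))$ independent trials then proves the lemma.

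Fix $v$ and put $\sigma=\delta/3$. Let $N^{v,r}$ consist of the columns of $N^v$ with $|E_j|=r$, and let $Z_{v,r}$ be their total weight.

*The estimator.* Choose an odd integer $J=O(D^3\sigma^{-2}\log n)$ such that

$$
2Dn^De^{-J\sigma^2/(8D^2)}\le1/20.
$$

Draw independent positive variables $W_{a,h,s}$, for $a\in V$, $1\le h\le D$ and $1\le s\le J$, with $\Pr(W\le x)=2^{-1/x}$. For nonnegative numbers $\omega_a$, the variable $\max_a\omega_aW_{a,h,s}$ has the law of $(\sum_a\omega_a)W$.

Order $V$ and write each $E_j$ as an increasing word. For $\mathcal F\subseteq N^{v,r}$, define $X_{\mathcal F}$ on words of length at most $r$ as follows. A word of length $r$ has value $w_j$ if it represents a column $j\in\mathcal F$, and value 0 otherwise. For a word $\alpha$ of length $h-1<r$, set

$$
X_{\mathcal F}(\alpha)=\operatorname*{median}_{1\le s\le J}\ \max_{a\in V}\ W_{a,h,s}\,X_{\mathcal F}(\alpha a).\tag{3}
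$$

Let $X(\mathcal F)$ be the value of the empty word. It is nondecreasing in $\mathcal F$.

The values $X_{\mathcal F}(\alpha a)$ depend only on variables with second index greater than $h$. Conditionally on these, (3) is $\sum_aX_{\mathcal F}(\alpha a)$ times the median of $J$ independent copies of $W$. The function $x\mapsto\Pr(W\le e^x)$ equals $1/2$ at 0 and has derivative at least $1/4$ on $[-1/2,1/2]$. By Hoeffding's inequality, the median lies outside $[e^{-\sigma/D},e^{\sigma/D}]$ with probability at most $2e^{-J\sigma^2/(8D^2)}$.

We apply this to $\mathcal F=N^{v,r}$. There are at most $Dn^D$ pairs $(r,\alpha)$. Hence, with probability at least $19/20$,

$$
e^{-\sigma}Z_{v,r}\le X(N^{v,r})\le e^{\sigma}Z_{v,r}\qquad\text{for all }r.\tag{4}
$$

*Few columns matter.* Put $H=20nDJ$ and

$$
\widehat W_a=\min\{H,\max_{h,s}W_{a,h,s}\},\qquad y_j=w_j\prod_{a\in E_j}\widehat W_a,\qquad Y=\sum_{j\in N^v}y_j.
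$$

Since $\Pr(W>x)\le1/x$, we have $\mathbb E\,\widehat W_a\le\kappa:=1+DJ\ln H$. By independence, $\mathbb E\,Y\le\kappa^DZ_v$. Thus, with probability at least $18/20$,

$$
\text{all }W_{a,h,s}\le H\qquad\text{and}\qquad Y\le20\kappa^DZ_v.\tag{5}
$$

Assume (4), (5) and $Z_v\ge1/2$. Call $j\in N^v$ *heavy* if $y_j\ge\sigma Z_v/(2D)$, and put $Q=40D\kappa^D/\sigma$. Each heavy column has $y_j\ge Y/Q$, so there are at most $Q$ heavy columns.

Suppose that $Z_{v,r}\ge\sigma Z_v/D$ and that $\mathcal F\subseteq N^{v,r}$ contains all heavy columns of $N^{v,r}$. We claim that

$$
X(\mathcal F)=X(N^{v,r}).\tag{6}
$$

Move all multiplications in (3) down to the leaves of the recursion. Then $X(N^{v,r})$ is a formula made of maxima and medians, and a leaf belonging to column $j$ has value at most $y_j$. Whether such a formula reaches a threshold depends only on which leaves reach it. By (4), $X(N^{v,r})\ge\sigma Z_v/(2D)$, which exceeds every leaf of a column that is not heavy. Setting some of those leaves to zero therefore leaves the value unchanged. This proves (6).

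*Finding the heavy columns.* Put $\Lambda=8Q$. Independently for $a\in V$, let $\xi_a=\Lambda$ with probability $\Lambda^{-2}$, and $\xi_a=1/\Lambda$ otherwise. Then $\mathbb E\,\xi_a\le2/\Lambda$. For each integer power of two $\tau\in[\sigma/(8D),(nH\Lambda)^D]$, make a call at

$$
\pi'_i=\pi_i+\eta\ln(\widehat W_i\xi_i)\quad(i\in M),\qquad \pi'_k=\pi_k+\eta\ln(\widehat W_k\xi_k/\tau)\quad(k\in K).
$$

Put $y'_j=y_j\prod_{a\in E_j}\xi_a$. Then $c_j(\pi')<0$ if and only if $y'_j>\tau$.

Let $j$ be heavy. With probability at least $\Lambda^{-2D}$, we have $\xi_a=\Lambda$ for all $a\in E_j$. Conditionally on this event,

$$
\mathbb E\sum_{l\in N^v\setminus\{j\}}y'_l\le\sum_{l\in N^v\setminus\{j\}}y_l\,\Lambda^{|E_l\cap E_j|}(2/\Lambda)^{|E_l\setminus E_j|}\le\frac2\Lambda\,\Lambda^{|E_j|}Y\le\frac{y'_j}4.
$$

The second inequality uses $E_l\ne E_j$. With conditional probability at least $1/2$, all other columns of $N^v$ therefore have $y'_l\le y'_j/2$. One of the values $\tau$ lies in $[y'_j/2,y'_j)$. In that call, $j$ is the only column of $N^v$ with negative Lagrangian cost, so it is returned.

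Repeat this with $\lceil2\Lambda^{2D}\ln(20Q)\rceil$ independent vectors $\xi$. All heavy columns are then returned with probability at least $19/20$.

*The output.* Let $\mathcal F_r$ be the set of returned columns in $N^{v,r}$, and put $X_v=\sum_rX(\mathcal F_r)$. Monotonicity and (4) give $X_v\le e^\sigma Z_v$, whatever the size of $Z_v$.

The values of $r$ with $Z_{v,r}<\sigma Z_v/D$ account for weight at most $\sigma Z_v$. If $Z_v\ge1/2$, then (6) gives

$$
X_v\ge e^{-\sigma}(1-\sigma)Z_v\ge e^{-\delta}Z_v.
$$

The total failure probability is at most $4/20$. Finally, $\kappa=(D\log n/\delta)^{O(1)}$, so a trial makes $(D\log n/\delta)^{O(D^2)}$ calls. □

### 4.2. The procedure

Assume $\underline c_i,\overline c_i\le1$ for all $i$. Given $\varepsilon\in(0,1]$, set

$$
\eta=\frac{\varepsilon}{2D\ln n},\qquad\delta=\frac\varepsilon{30},\qquad\gamma=\frac{\delta\eta}{4d},\qquad I=\Big\lceil\frac1\gamma\ln\frac{2d}\varepsilon\Big\rceil,\qquad\beta=\frac1{20I}.
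$$

Start from $u=0$, perform the following steps $I$ times, and output $u$.

**Step 1.** *Pricing.* With one call, compute $\mu^0_k=\min_{j\in N_k}(c_j-u(R_j))$ for all $k$.

**Step 2.** *Normalize the blocks.* Apply Lemma 1 at $(u,\mu^0)$ and set $\mu_k=\mu^0_k-\eta\ln X_k$. If some $X_k$ is zero, stop.

**Step 3.** *Estimate the coverage.* Apply Lemma 1 at $(u,\mu)$ and denote the estimate for row $i$ by $\hat\ell_i$.

**Step 4.** *Update.* Set $\bar u_i=\underline c_i$ if $\hat\ell_i<b_i$, and $\bar u_i=-\overline c_i$ otherwise. Replace $u$ by $u'=u+\gamma(\bar u-u)$.

**Theorem 1.** *Suppose that every column covers at most $d$ rows and that $\underline c_i,\overline c_i\le1$ for all $i$. The procedure makes $(2d\log(m+p)/\varepsilon)^{O(d^2)}$ calls. With probability at least $9/10$, its output satisfies $L(u)\ge z^*-\varepsilon(B+p)$.*

*Proof.* The number of calls follows from Lemma 1. Consider the concave function

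$$
F(u)=b^\top u-\eta\sum_{k\in K}\ln\sum_{j\in N_k}e^{(u(R_j)-c_j)/\eta}.
$$

Since $|N_k|\le n^D$, we have $L-\varepsilon p/2\le F\le L$. Let $x_j(u)$ be proportional to $e^{(u(R_j)-c_j)/\eta}$ and sum to 1 in each block. Put $\ell_i(u)=\sum_{j\in N^i}x_j(u)$. Then $\nabla F(u)=b-\ell(u)$.

In Step 2, all weights are at most 1 and every $Z_k$ is at least 1, so Lemma 1 applies. If it succeeds, the weights in Step 3 are within a factor $e^\delta$ of $x_j(u)$. Their sum is at most $2p\le n^D$, so the lemma applies again. With probability at least $9/10$, all $2I$ applications succeed, and in every iteration

$$
\hat\ell_i\le e^{2\delta}\ell_i(u),\qquad\text{and}\qquad\hat\ell_i\ge e^{-2\delta}\ell_i(u)\ \text{ if }\ell_i(u)\ge e^{-\delta}.\tag{7}
$$

Step 4 changes each $u(R_j)$ by at most $2\gamma d=\delta\eta/2$. Hence $\ell_i(u')$ is within a factor $e^\delta$ of $\ell_i(u)$.

Put $g=\nabla F(u')$. The value $\bar u_i$ fails to maximize $g_ix$ over $x\in[-\overline c_i,\underline c_i]$ only in the following two cases.

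- If $\hat\ell_i<b_i<\ell_i(u')$, then $b_i\ge1$ and (7) give $\ell_i(u')\le e^{3\delta}b_i$.
- If $\ell_i(u')<b_i\le\hat\ell_i$, then (7) gives $\ell_i(u')\ge e^{-3\delta}b_i$.

In both cases $|g_i|\le(e^{3\delta}-1)b_i\le\varepsilon b_i/8$. Let $u^*$ maximize $F$ over $U$. The sides of $U$ have length at most 2, so $g^\top(u^*-\bar u)\le\varepsilon B/4$.

Define $\Delta(u)=F(u^*)-F(u)-\varepsilon B/4$. By concavity,

$$
\Delta(u)-\Delta(u')\ge g^\top(u'-u)=\frac\gamma{1-\gamma}\,g^\top(\bar u-u')\ge\frac\gamma{1-\gamma}\,\Delta(u').
$$

Thus $\Delta(u')\le(1-\gamma)\Delta(u)$. Since $\|\nabla F\|_1\le B+dp$, we have $\Delta(0)\le d(B+p)$. After $I$ iterations, $\Delta(u)\le\varepsilon(B+p)/2$, and therefore

$$
L(u)\ge F(u)\ge z^*-\frac{\varepsilon p}2-\frac{\varepsilon B}4-\frac{\varepsilon(B+p)}2\ge z^*-\varepsilon(B+p).\qquad\square
$$

## 5. Classical Lagrangian relaxation and subgradient updates

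We first record what pricing alone achieves. Suppose that $b_i=\underline c_i=\overline c_i=1$ for all $i$, and that $pd\le2m$. The pricing columns give $L(u)$ and a supergradient $g$ of $L$ with $\|g\|_2^2\le3pm$ and $\|g\|_1\le3m$.

After $T$ steps, the projected subgradient method has error at most $\rho G/\sqrt T$, for radius $\rho$ and Lipschitz constant $G$ (Bubeck, 2015, Theorem 3.2). Here $\rho=\sqrt m$, so $\lceil3p/\varepsilon^2\rceil$ calls give error $\varepsilon m$. The center of gravity method has error at most $2A(1-1/e)^{T/m}$ for a function bounded in absolute value by $A$ (Bubeck, 2015, Theorem 2.1). Applied to $L-L(0)$ with $A=3m$, it gives error below 1 in $O(m\log m)$ calls.

In the rest of the paper, all demands equal 1 and the under and over coverage costs are arbitrary values in $[1,+\infty]$. Each lower bound provides an instance together with valid oracle answers.

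**Theorem 2.** *Let $m$ be a multiple of 4, and consider a rule that makes at most $T$ calls. In each of the following cases, there is an instance with $d=2$, $p=m/2$, column costs in $\{0,1\}$ and $z^*\ge m/4$ on which the conclusion holds.*

*(a) If the rule is deterministic and $T<m/4$, then $L(u)\le0$.*

*(b) If the rule is aggregate, possibly randomized, then $\Pr(L(u)>0)\le6(T+1)/m$.*

*Proof.* Let $S\subseteq M$ have size $m/4$. Each block contains all pairs of rows. A pair costs 0 if it meets $S$, and 1 otherwise. The vector equal to $-1/2$ on $S$ and $1/2$ elsewhere has $L=m/4$, so $z^*\ge m/4$.

Given a vector, sort the rows by nonincreasing value, breaking ties by index. Let $a$ and $a'$ be the first two rows, and let $s$ be the first row of $S$. We claim that

$$
L(u)>0\ \Longrightarrow\ \text{at least }m/2\text{ rows precede }s\text{ in the order of }u.\tag{8}
$$

Suppose that fewer rows precede $s$. Take $R=\{a,s\}$ if $s\ne a$, and $R=\{a,a'\}$ otherwise. This pair costs 0 and satisfies $u(M)\le(m/2)\,u(R)$. Hence $L(u)\le0$, which proves (8).

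We now give valid answers to a call at $(\lambda,\mu)$, using the order of $\lambda$. All rows select their columns from one block of largest $\mu_k$. For each block, the selected column is also the pricing column.

- If $s=a$, each row $i\ne a$ selects $\{i,a\}$. Row $a$ and the blocks select $\{a,a'\}$. All these pairs cost 0.
- If $s\ne a$, each row $i\in S$ selects $\{i,a\}$ at cost 0. Each row $i\notin S\cup\{a\}$ selects $\{i,s\}$ at cost 0 if $\lambda_s\ge\lambda_a-1$, and $\{i,a\}$ at cost 1 otherwise. Row $a$ and the blocks select $\{a,s\}$ at cost 0 if $\lambda_s\ge\lambda_{a'}-1$, and $\{a,a'\}$ at cost 1 otherwise.

(a) Run the rule with the answers of the first case. Choose $S$ to contain the first row of every query and of the output, which is possible because $T+1\le m/4$. All answers are valid for this $S$, and (8) gives $L(u)\le0$.

(b) We may assume $T+1\le m/4$. Fix the random choices of the rule and draw $S$ uniformly. Since $|S|$ is known, the query and the row $s$ determine the total cost of the selected columns and the number of selections containing each element of $V$. By (1), they determine the whole aggregate answer.

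For every query, and finally for the output, inspect the rows in sorted order until a member of $S$ is reached. Record a one for each newly inspected row in $S$, and a zero for each newly inspected row outside $S$. The next row inspected is determined by the record so far. The record is therefore an initial segment of a uniformly random arrangement of $m/4$ ones and $3m/4$ zeros.

Every recorded zero precedes the $(T+1)$-th one of this arrangement. The expected number of zeros before that one is

$$
(T+1)\frac{3m/4}{m/4+1}<3(T+1).
$$

By (8) and Markov's inequality, $\Pr(L(u)>0)\le6(T+1)/m$. Averaging over the random choices of the rule shows that the same bound holds for some fixed $S$. □

With unit under and over coverage costs, these instances have $B+p=3m/2$. Theorem 1 then gives $L(u)\ge0.99\,z^*$ in $(\log m)^{O(1)}$ calls, with probability at least $9/10$. Deterministic and aggregate rules need $\Omega(m)$ calls to obtain any positive bound.

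## 6. Instances with long columns

The bounds of this section hold for all rules. Both constructions hide independent random sets, and we show that a call can be answered by disclosing only a few of them.

### 6.1. Disclosing random sets

Let the instance be determined by independent random sets $C_1,\dots,C_q$, with a common law $\nu$ on a finite family. An observer answers the calls without initially knowing these sets.

Every index $t$ starts *hidden*, with the whole family as its set $\mathcal A_t$ of possible values. The observer may *test* whether $C_t\in\mathcal T$, for a hidden index $t$ and any subfamily $\mathcal T$.

- If the test is positive, $t$ becomes *open* and $C_t$ is disclosed.
- If it is negative, $\mathcal T$ is removed from $\mathcal A_t$. If this leaves $\nu(\mathcal A_t)\le1/2$, then $t$ is opened as well.

Given the history, the hidden sets are independent, with laws $\nu(\cdot\mid\mathcal A_t)\le2\nu$.

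A *search* with score $f(t,C)\in\mathbb R\cup\{+\infty\}$ goes through the pairs $(t,C)$ of finite score in nondecreasing order. It tests whether $C_t=C$ whenever $t$ is still hidden, and stops at the first positive test. Afterwards, every hidden $t$ has $f(t,C_t)$ at least the score found. If no test is positive, every hidden $t$ has infinite score.

**Lemma 2.** *Suppose that the following conditions hold for some $a$ and $\zeta$.*

*(i) After any history, the observer can answer any call validly with at most $a$ positive tests in expectation.*

*(ii) For each $u\in\mathbb R^m$ there is a family $\mathcal B(u)$ with $\nu(\mathcal B(u))\ge1/2$, such that $L(u)\le\zeta$ whenever some $C_t$ belongs to $\mathcal B(u)$.*

*Then every rule that makes at most $T$ calls has $\Pr(L(u)>\zeta)\le3(aT+1)/q$ on the random instance.*

*Proof.* A test is positive with conditional probability at least $\nu(\mathcal A_t\cap\mathcal T)$. For an index opened after a negative test, these quantities sum to at least $1/2$. Hence the expected number of open indices is at most three times the expected number of positive tests.

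After the rule outputs $u$, make one more search, with score 0 on $\mathcal B(u)$ and $+\infty$ elsewhere. The expected number of open indices is then at most $3(aT+1)$.

If $L(u)>\zeta$, this last search has no positive test. An index that remained hidden would have $\mathcal A_t\cap\mathcal B(u)=\emptyset$ and $\nu(\mathcal A_t)>1/2$, which is impossible. Thus all $q$ indices are open, and Markov's inequality completes the proof. □

### 6.2. Constant accuracy

In the first construction, the cost of a column is its distance to one of several hidden patterns, plus an offset that depends on the pattern.

**Theorem 3.** *Let $m=pd$ with $p,d\ge64$, and put $q=\lfloor\min\{p,d\}/24\rfloor$. For every rule that makes at most $T$ calls, there is an instance with $p$ identical blocks, columns of size $d$ and integer costs in $[0,d+3]$, such that*

$$
z^*\ge\frac{23m}{24}\qquad\text{and}\qquad\Pr\Big(L(u)>\frac m4\Big)\le\frac{9T+3}q.
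$$

*Proof.* Let $\nu$ be uniform on the $d$-subsets of $M$. Each block contains every $d$-subset $R$, at cost

$$
c(R)=\min_{1\le t\le q}\big(3t+|R\setminus C_t|\big).
$$

If $u=-1$ on $\bigcup_tC_t$ and $u=0$ elsewhere, then $c(R)-u(R)\ge d$ for all $R$. Hence every such instance has $z^*\ge pd-qd\ge23m/24$. It remains to verify the conditions of Lemma 2 with $a=3$ and $\zeta=m/4$, and to average over the instances.

*Condition (i).* All columns have the same size. A call therefore amounts to minimizing $c(R)-\lambda(R)$ over all $R$, and over all $R\ni i$ for each row $i$. Put

$$
\varphi(C)=\min_R\big(|R\setminus C|-\lambda(R)\big),
$$

and let $\varphi_i(C)$ be the same minimum over $R\ni i$.

Let $y=\lambda+\mathbf 1_C$, and let $\theta(y)$ be its $d$-th largest entry. Since $|R\setminus C|-\lambda(R)=d-y(R)$, we have $\varphi_i(C)=\varphi(C)+(\theta(y)-y_i)^+$. Both $\theta(y)-\theta(\lambda)$ and $y_i-\lambda_i$ lie in $[0,1]$. Consequently,

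$$
\big|\varphi_i(C)-\varphi(C)-(\theta(\lambda)-\lambda_i)^+\big|\le1.\tag{9}
$$

The observer searches with score $3t+\varphi(C)$. If no test is positive, all indices are open and the call can be answered. Otherwise let $t_0$ be the index found and $f_0$ its score. For each remaining hidden $t$, the observer tests the family

$$
\mathcal T_t=\{C:\ f_0\le3t+\varphi(C)\le f_0+2\}.
$$

These families are pairwise disjoint. They produce at most $2\sum_t\nu(\mathcal T_t)\le2$ positive tests in expectation, so the call uses at most 3 in expectation.

Every index still hidden has $3t+\varphi(C_t)>f_0+2$. By (9), it also has $3t+\varphi_i(C_t)>3t_0+\varphi_i(C_{t_0})$ for all $i$. Thus all required minima over pairs $(t,R)$ are attained at open indices. A minimizing pair satisfies $c(R)=3t+|R\setminus C_t|$, so the observer knows both the column and its cost.

*Condition (ii).* Since $pd=m$, adding a constant to all entries of $u$ does not change $L(u)$. We may therefore assume $\theta(u)=0$. Let $P^+$ and $P^-$ be the sums of the positive and negative parts of $u$. Let $R_0$ consist of $d$ rows with largest entries, so that $u(R_0)=P^+$.

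Put $\psi_i=\min\{1,(-u_i)^+\}$. Under $\nu$, the sum $\psi(C)$ has mean at most $P^-/p$ and variance at most $d/4$. By the one-sided Chebyshev inequality, the family

$$
\mathcal B(u)=\{C:\ \psi(C)\le P^-/p+\sqrt d/2\}
$$

has measure at least $1/2$.

Suppose that $C_t\in\mathcal B(u)$. If $L(u)\le0$ there is nothing to prove. Otherwise the column $R_0$ gives $0<P^++p(d+3-P^+)$, and so $P^+\le2d\le m/32$.

Form a column $R$ by keeping the rows of $C_t$ with $u_i\ge-1$ and completing them with rows of $R_0$. Each replacement adds 1 to $|R\setminus C_t|$ and brings in a nonnegative entry of $u$. Hence $c(R)-u(R)\le3t+\psi(C_t)$, and

$$
L(u)\le P^+-P^-+p\Big(3q+\frac{P^-}p+\frac{\sqrt d}2\Big)\le\frac m{32}+\frac m8+\frac m{16}<\frac m4.\qquad\square
$$

For $d\ge\sqrt m$, this gives $\Omega(p)$ calls. With unit under and over coverage costs, it matches the subgradient bound of Section 5.

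### 6.3. High accuracy

The second construction has zero column costs, like the tour scheduling master of Pan et al., and has only linearly many columns.

**Theorem 4.** *There is an absolute constant $A$ such that the following holds for all sufficiently large $m$. For every rule that makes at most $T$ calls, there is an instance with two blocks and at most $m$ columns, of zero cost and unrestricted size, such that*

$$
z^*\ge1\qquad\text{and}\qquad\Pr(L(u)>0)\le\frac{A(T+1)\log m}m.
$$

*Proof.* Let $\nu$ be uniform on all subsets of $M$, and give both blocks the columns $C_1,\dots,C_q$. Let $\Sigma$ be the $m\times q$ matrix with columns $\mathbf 1-2\cdot\mathbf 1_{C_t}$. Its entries are independent uniform signs, and

$$
L(u)=\min_t\,(\Sigma^\top u)_t.
$$

There is an absolute constant $A_0\ge1$ such that, with probability at least $1-2e^{-q}$, the least singular value of $\Sigma$ is at least $\sqrt m-2A_0\sqrt q$ (Vershynin, 2018, Theorem 4.6.1). Take $q=\lfloor m/(2A_0+1)^2\rfloor$. With probability at least $1/2$, the least singular value is then at least $\sqrt q$. On this event, the least-norm solution of $\Sigma^\top u=\mathbf 1$ has $\|u\|_2\le1$. It lies in $U$, so $z^*\ge1$.

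Condition (ii) of Lemma 2 holds with $\zeta=0$ and $\mathcal B(u)=\{C:u(C)\ge u(M)/2\}$. This family has measure at least $1/2$ by complementation.

For condition (i), three searches settle the two block selections and the pricing. Rows may always select from the block with the larger multiplier, so their score is

$$
f(C)=-\frac{\lambda(C)+\max\{\mu_1,\mu_2\}}{|C|+1}.
$$

If a search with this score finds $C$, every row of $C$ has a cheapest column among the open sets.

Start with $M'=M$. While $|M'|\ge8\ln(4q)$ and some index is hidden, search with score $f$ and remove the rows of the set found from $M'$. Before each search, Hoeffding's inequality bounds the conditional probability that some hidden set contains fewer than $|M'|/4$ rows of $M'$ by $2qe^{-|M'|/8}\le1/2$. So, with conditional probability at least $1/2$, the search ends the loop or removes at least a quarter of $M'$. The expected number of searches is therefore $O(\log m)$.

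If hidden indices remain, then $|M'|=O(\log m)$. For each $i\in M'$, make one more search, with score $f(C)$ for $C\ni i$ and $+\infty$ otherwise. This settles all rows. Hence (i) holds with $a=O(\log m)$.

Lemma 2 gives $\Pr(L(u)>0)\le3(aT+1)/q$. Conditioning on $z^*\ge1$ at most doubles this probability, and averaging gives the required instance. □

## 7. Conclusions

We have studied the dual ascent relaxation as an oracle. For columns of bounded size, bounded under and over coverage costs, and error a fixed fraction of $B+p$, polylogarithmically many calls suffice. Both randomization and access to the individual selected columns are necessary, since without either of them the worst case needs $\Omega(m)$ calls.

For long columns, no update rule can give a comparable gain. On the classes considered in Section 6, the classical Lagrangian relaxation is optimal up to a constant at constant accuracy when $d\ge\sqrt m$. It is optimal up to a factor $O(\log^2m)$ for error below 1.

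Our bounds do not match when $d$ is unbounded but much smaller than $\sqrt m$. It remains open whether a number of calls polynomial in $d$, $\log(m+p)$ and $1/\varepsilon$ suffices.
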